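# Convex hulls of TU integer recourse functions by randomized rounding: Short proofs, counterexamples, and a corrected sufficient condition

Claude

*Autonomous unpublished manuscript*

**Abstract** Romeijnders and Van der Vlerk (2012) show that the α\*-approximation need not be the convex hull of a totally unimodular (TU) integer recourse function. They also state that it is the hull under a marginal stochastic dominance condition. We give a short proof of the first result. The second is false as stated, even for three independent uniform random variables. We prove it under two further assumptions: the components of the right-hand side are independent, and the edge vectors of the dual feasible region form a unimodular system. Neither assumption can be omitted, and the second is automatic for simple recourse and for at most two recourse constraints. The proof combines a rounding identity with Jensen's inequality and a short polyhedral argument.

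**Keywords** Stochastic programming · Integer recourse · Convex hull · Randomized rounding

## 1 Introduction

In a two-stage integer recourse model, a decision is taken before a random vector ω is observed, and violated constraints are repaired afterwards by indivisible actions. The expected cost of the repair, as a function of the tender variables z, is

$$Q(z):=\mathbb E[v(\omega-z)],\qquad v(s):=\min\{qy: Wy\ge s,\ y\in\mathbb Z^{n}_+\},\qquad z,s\in\mathbb R^m.$$

Our standing assumptions are the following.

(i) The problem defining $v(s)$ is feasible for every $s$.
(ii) Its value exceeds $-\infty$ for every $s$.
(iii) $\mathbb E|\omega|<\infty$.
(iv) $W$ is TU.

Since $Q$ is usually not convex, one would like to replace it by its convex hull $Q^{**}$, the greatest convex function below $Q$. Klein Haneveld et al. (2006) developed the convex α-approximations $Q_\alpha$ for simple integer recourse ($W=I$). Van der Vlerk (2004) extended them and asserted that, for TU models, a particular choice $\alpha^*$ gives $Q^{**}$. Romeijnders and Van der Vlerk (2012), below RV, refuted this assertion. Later work has concentrated on error bounds; see Romeijnders et al. (2015, 2016) and Kryeziu (2026).

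The main result of RV has a negative and a positive part. The negative part says that the assertion fails, in particular for simple recourse with any density that has a strictly decreasing right tail. We prove this in full, for every α, by comparing a strictly convex function with a chord (Section 5).

The positive part, their Corollaries 1 and 2, says that the assertion holds under marginal stochastic dominance, and hence for independent uniform distributions. **This part cannot be proved at its stated strength, because both corollaries are false** (Section 3). We are not aware of an earlier report of this. In Section 4 we prove both corollaries for independent components and dual regions with unimodular edge vectors. We also show that the conclusion fails for every other recourse structure $(W,q)$, for a suitable uniform distribution.

The simplification is as follows. To obtain $Q_{\alpha^*}\le Q$, RV pass to dual extreme points, condition on unit cubes, and translate inequalities between conditional expectations into inequalities between distribution functions. For uniform distributions they add a case analysis and a first-order condition for $\alpha^*$. Here the lower bound is the single line (5), and the optimality of α is a consequence of dominance. The remaining step, from lower bound to convex hull, rests in RV on an unproved statement about vertices. We give a complete argument for it under the edge condition.

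## 2 The α-approximation and randomized rounding

Let $u(s):=\min\{qy:Wy\ge s,\ y\in\mathbb R^n_+\}$. Both $u$ and $v$ are nondecreasing, and $v(s)=v(\lceil s\rceil)$ because $W$ is integer. Rounding is always componentwise. A linear program with a TU matrix and an integer right-hand side has the same value as its integer version (Schrijver 1986, Chapter 19), so $u=v$ on $\mathbb Z^m$. Thus $u$ is finite, and LP duality gives

$$u(s)=\max_{\lambda\in\Lambda}\lambda s,\qquad \Lambda:=\{\lambda\in\mathbb R^m_+:\lambda W\le q\},\tag{1}$$

where Λ is a nonempty polytope. In particular, $u$ is convex and all expectations below are finite.

**Definition 1** For $\alpha\in[0,1)^m$, let

$$\phi_\alpha:=\lceil\omega-\alpha\rceil+\alpha,\qquad Q_\alpha(z):=\mathbb E[u(\phi_\alpha-z)],\qquad \omega_\alpha:=\phi_\alpha-U,$$

where $U$ is uniform on $(0,1)^m$ and independent of ω.

These are the objects of Van der Vlerk (2004). The function $Q_\alpha$ is convex. The vector $\omega_\alpha$ spreads the probability that ω gives to each cube $\alpha+l+(-1,0]^m$, $l\in\mathbb Z^m$, evenly over that cube. Hence the cumulative distribution function (cdf) $F_{\alpha,i}$ of its $i$-th component linearly interpolates the cdf $F_i$ of $\omega_i$ at the points of $\alpha_i+\mathbb Z$.

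The smoothing effect of a uniform shift is known from simple recourse (Klein Haneveld et al. 2006; Van Beesten et al. 2022). Our step is to move the shift from ω to $z$, where it becomes the randomized rounding of Raghavan and Thompson (1987):

$$R_z:=\alpha+\lfloor z-\alpha+U\rfloor .$$

This vector takes finitely many values, all in $\alpha+\mathbb Z^m$. Its mean is $z$, because $\lfloor t+U_i\rfloor$ equals $\lfloor t\rfloor+1$ with probability $t-\lfloor t\rfloor$ and equals $\lfloor t\rfloor$ otherwise.

**Lemma 1** *For all $x\in\alpha+\mathbb Z^m$ and $z\in\mathbb R^m$,*

$$Q(x)=\mathbb E[v(\phi_\alpha-x)]=Q_\alpha(x),\tag{2}$$

$$\mathbb E[v(\omega_\alpha-z)]=\mathbb E[Q(R_z)].\tag{3}$$

*Proof* Since $x-\alpha$ is integer, $\lceil\omega-x\rceil=\phi_\alpha-x$, which gives (2). Since $\phi_\alpha-\alpha$ is integer,

$$\lceil\omega_\alpha-z\rceil=\lceil(\phi_\alpha-\alpha)-(z-\alpha+U)\rceil=\phi_\alpha-R_z.$$

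As $R_z$ is independent of $\phi_\alpha$, (3) follows from (2). ∎

Equation (2) is already in Van der Vlerk (2004).

## 3 The dominance condition is not sufficient

Van der Vlerk (2004) selects

$$\alpha_i^*\in\operatorname*{argmin}_{t\in[0,1)}\ \mathbb E[\lceil\omega_i-t\rceil+t],\qquad i=1,\dots,m.\tag{4}$$

Corollaries 1 and 2 of RV amount to the following statement.

**Claim** *If $F_i\le F_{\alpha^*,i}$ for all $i$, then $Q_{\alpha^*}=Q^{**}$. In particular, this equality holds if the $\omega_i$ are independent and uniform.*

### 3.1 Two counterexamples

In both examples each $\omega_i$ is uniform on an interval with integer endpoints. The objective in (4) is then constant, so we may take $\alpha^*=0$, as RV do. Moreover, $F_i=F_{0,i}$, so the hypothesis of the Claim holds.

*Example 1 (dependent components)* Let $W=(1,1)^\top$ and $q=1$, so that $u(s)=\max\{0,s_1,s_2\}$. Let ω be uniform on

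$$\big((0,\tfrac12)\times(0,1)\big)\ \cup\ \big((\tfrac12,1)\times(1,2)\big),$$

and take $z=(\frac12,1)$. On the first rectangle, $v(\omega-z)=0$ and $u(\phi_0-z)=\frac12$. On the second, both equal 1. Hence $Q(z)=\frac12<\frac34=Q_0(z)$, and $Q_0$ is not a lower bound.

*Example 2 (independent components)* Let ω be uniform on $(-1,1)^3$, and let

$$W=\begin{pmatrix}1&0&1\\1&1&1\\0&1&1\end{pmatrix},\qquad q=(2,2,3),\qquad \bar z=(\tfrac12,0,\tfrac12).$$

The matrix is TU, being a $3\times3$ zero-one matrix with determinant 1, and (i)–(iii) clearly hold. The vector $\phi_0$ is uniform on $\{0,1\}^3$. For each of its values $l$, the table gives a point $\lambda^l\in\Lambda$ and a point $y^l\ge0$ with $Wy^l\ge l-\bar z$.

| $l$ | $\lambda^l$ | $\lambda^l l$ | $y^l$ | $qy^l$ |
|---|---|---|---|---|
| (0,0,0) | (0, 1/2, 0) | 0 | (0, 0, 0) | 0 |
| (1,0,0) | (2, 0, 0) | 2 | (1/2, 0, 0) | 1 |
| (0,0,1) | (0, 0, 2) | 2 | (0, 1/2, 0) | 1 |
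| (1,0,1) | (3/2, 0, 3/2) | 3 | (0, 0, 1/2) | 3/2 |
| each of (0,1,0), (1,1,0), (0,1,1) | (0, 2, 0) | 2 | (1/2, 1/2, 0) | 2 |
| (1,1,1) | (1/2, 3/2, 1/2) | 5/2 | (1/2, 1/2, 0) | 2 |

The eight primal solutions give $Q_0(\bar z)\le 23/16$. By (1) and (2), the eight dual solutions give

$$8Q(x)=\sum_l v(l-x)\ \ge\ \sum_l\lambda^l(l-x)=\tfrac{31}{2}-4x_1-8x_2-4x_3,\qquad x\in\mathbb Z^3.$$

The left-hand side is an integer, so $\frac{31}2$ can be rounded up to 16, as in a Chvátal–Gomory cut. Thus $Q\ge h$ on $\mathbb Z^3$, where $h(x):=2-\frac12x_1-x_2-\frac12x_3$. Since ω and $\omega_0$ have the same distribution, (3) gives $Q(z)=\mathbb E[Q(R_z)]\ge\mathbb E[h(R_z)]=h(z)$ for all $z\in\mathbb R^3$. Therefore

$$Q^{**}(\bar z)\ge h(\bar z)=\tfrac32>\tfrac{23}{16}\ge Q_0(\bar z).$$

No other α gives the hull either. If $\alpha_i>0$, then the $i$-th component of $\phi_\alpha$ exceeds 1 with positive probability, so $Q_\alpha(1,1,1)>0=Q(1,1,1)$.

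### 3.2 The two gaps in the earlier proof

Inequality (8) of RV conditions on the cube that contains the whole vector ω. Their proof of Corollary 1 conditions only on the interval that contains $\omega_i$. The resulting expectations agree for independent components, but not in Example 1.

The second gap is the statement, inherited from Van der Vlerk (2004), that the vertices of $Q_{\alpha^*}$ lie in $\alpha^*+\mathbb Z^m$. Kinks that belong to different scenarios can meet at a fractional point, as they do at $\bar z$ in Example 2. Kong et al. (2013) study the related question of when total unimodularity survives the combination of scenarios.

## 4 Assumptions under which the Claim holds

We say that ω *dominates* $\omega_\alpha$ if copies of the two vectors can be defined on one probability space with $\omega\ge\omega_\alpha$ almost surely. This is the usual multivariate stochastic order.

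**Definition 2** An *edge vector* of Λ is an integer vector with greatest common divisor 1 that is parallel to an edge of Λ. Since $W$ is integer, each edge has two such vectors, $\pm d$. The set $D$ of all edge vectors is *unimodular* if the system

$$d_jx=b_j,\qquad j=1,\dots,r,$$

has a solution $x\in\mathbb Z^m$ whenever $d_1,\dots,d_r\in D$ are linearly independent and $b\in\mathbb Z^r$.

This condition, and the geometry behind Theorems 1(b) and 2, come from discrete convexity and the theory of markets with indivisible goods. See Danilov et al. (2001), Danilov and Koshevoy (2004), Tran and Yu (2015), and Baldwin and Klemperer (2019). We do not invoke their theorems. We use the textbook fact that a rational polyhedron is the convex hull of its integer points if each of its minimal faces contains an integer point (Schrijver 1986, Section 16.3).

**Theorem 1** *Let $\alpha\in[0,1)^m$, and suppose that ω dominates $\omega_\alpha$.*

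*(a) A convex function $h:\mathbb R^m\to\mathbb R$ with $h\le Q$ on $\alpha+\mathbb Z^m$ satisfies $h\le Q$ everywhere. In particular, $Q_\alpha\le Q$.*

*(b) If $D$ is unimodular, then $Q_\alpha=Q^{**}$.*

*Proof* (a) Jensen's inequality, the assumption on $h$, (3), and the monotonicity of $v$ give, in this order,

$$h(z)\le\mathbb E[h(R_z)]\le\mathbb E[Q(R_z)]=\mathbb E[v(\omega_\alpha-z)]\le Q(z).\tag{5}$$

By (2) we may take $h=Q_\alpha$.

(b) By (a), it remains to prove $Q^{**}\le Q_\alpha$. Translate ω and $z$ so that $\alpha=0$, and fix $z$. The polyhedron

$$P:=\{x\in\mathbb R^m: dx\ge\lfloor dz\rfloor\ \text{ for all } d\in D\}$$

contains $z$. Each of its minimal faces is the solution set of a system as in Definition 2. Hence $z$ is a convex combination $\sum_kt_kx^k$ of points $x^k\in P\cap\mathbb Z^m$.

Let $l\in\mathbb Z^m$, and let λ be a vertex of Λ that is optimal in (1) for $s=l-z$. A vertex is optimal for $s$ exactly when $ds\le0$ for every edge vector $d$ leaving it. For such $d$ we thus have $dl\le dz$, and since $dl$ is an integer, $dl\le\lfloor dz\rfloor\le dx^k$. So λ is also optimal for each $s=l-x^k$, and $u(l-z)=\sum_kt_ku(l-x^k)$. Averaging over $l=\phi_0$ and using (2), we obtain

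$$Q_0(z)=\sum_kt_kQ(x^k)\ge Q^{**}(z).\qquad∎$$

The corrected forms of the two corollaries of RV follow directly.

**Corollary 1** *Suppose that the $\omega_i$ are independent and that $F_i\le F_{\alpha,i}$ for all $i$. Then α satisfies (4) and $Q_\alpha\le Q$. If $D$ is unimodular, then $Q_\alpha=Q^{**}$.*

*Proof* The components of $\omega_\alpha$ are independent as well. Applying the quantile functions of $F_i$ and $F_{\alpha,i}$ to a common uniform variable, independently for each $i$, shows that ω dominates $\omega_\alpha$. So Theorem 1 applies. Finally, $\mathbb E\lceil s-U_i\rceil=s$ for every real $s$, so

$$\mathbb E[\lceil\omega_i-t\rceil+t]\ge\mathbb E[\lceil\phi_{\alpha,i}-U_i-t\rceil+t]=\mathbb E[\phi_{\alpha,i}],$$

with equality at $t=\alpha_i$. ∎

**Corollary 2** *Suppose that the $\omega_i$ are independent and uniform on $(a_i,b_i)$, and let $\alpha_i=b_i-\lfloor b_i\rfloor$, the value used by RV. Then α satisfies (4) and $Q_\alpha\le Q$. If $D$ is unimodular, then $Q_\alpha=Q^{**}$.*

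*Proof* The cdf $F_i$ is convex to the left of the interpolation point $b_i$ and constant to its right. It therefore lies below its interpolant $F_{\alpha,i}$. ∎

*Remark 1* The set $D$ is always unimodular if $m\le2$. This is trivial for $m=1$. For $m=2$, each edge vector is a column of the TU matrix $(W\ \ I)$ rotated through a right angle, so two independent edge vectors have determinant $\pm1$. Example 2 thus has the smallest possible dimension.

*Remark 2* If $W=I$, then Λ is a box and $D$ is unimodular. Both $Q$ and $Q_\alpha$ then depend only on the marginal distributions, so independence is not needed. For simple integer recourse, Corollary 1 of RV therefore holds exactly as stated.

The next result is not needed for the proofs above. It shows that the condition on $D$ cannot be replaced by any weaker condition on $(W,q)$.

**Theorem 2** *Suppose that $D$ is not unimodular. If ω is uniform on $(-N,N)^m$ and the integer $N$ is large enough, then $Q_0\ne Q^{**}$.*

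*Proof* Choose a system $d_jx=b_j$, $j=1,\dots,r$, as in Definition 2 that has no integer solution, and let $\bar z$ be a real solution. Each single equation has integer solutions, so $m\ge r\ge2$.

Let $\mu_j\pm c_jd_j$, with $c_j>0$, be the endpoints of an edge parallel to $d_j$. The vectors $s$ for which both endpoints are optimal in (1) form the normal cone of this edge, which has full dimension in the hyperplane $d_js=0$. The set $\{l-\bar z: l\in\mathbb Z^m,\ d_jl=b_j\}$ is a translate of a full-rank lattice in that hyperplane, so it has infinitely many points in the cone. We can thus choose distinct $l^1,\dots,l^r\in\mathbb Z^m$ such that

$$u(l^j-z)\ge\mu_j(l^j-z)+c_j|b_j-d_jz|\qquad\text{for all }z,$$

with equality at $\bar z$. For every other $l\in\mathbb Z^m$, use $u(l-z)\ge\lambda^l(l-z)$, with $\lambda^l$ optimal for $l-\bar z$.

For large $N$, each $l^j$ is a value of $\phi_0$ with positive probability. Averaging gives an $\varepsilon>0$ and an affine function $g$ such that $g(\bar z)=Q_0(\bar z)$ and

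$$Q_0(z)\ge g(z)+\varepsilon\sum_j|b_j-d_jz|\qquad\text{for all }z.$$

On $\mathbb Z^m$ the sum is at least 1, so $g+\varepsilon\le Q$ there, by (2). Since ω and $\omega_0$ have the same distribution, Theorem 1(a) extends this inequality to $\mathbb R^m$. Hence $Q^{**}(\bar z)\ge Q_0(\bar z)+\varepsilon$. ∎

## 5 Densities with a decreasing right tail

We turn to the negative part of the result of RV. Let $m=1$ and $W=q=1$, so that

$$Q(z)=\mathbb E[\max\{0,\lceil\omega-z\rceil\}],\qquad Q_\alpha(z)=\mathbb E[\max\{0,\phi_\alpha-z\}].$$

**Theorem 3** *Suppose that, for some $M$, the density of ω is nonincreasing on $[M,\infty)$ and strictly decreasing on $[M,M+2]$. Then, for every $\alpha\in[0,1)$, we have $Q_\alpha>Q$ on an open interval of length one. In particular, $Q_{\alpha^*}\neq Q^{**}$.*

*Proof* The tail-sum formula for the mean of a nonnegative integer random variable gives

$$Q(z)=\sum_{k\ge0}\mathbb P\{\omega>z+k\},$$

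an expression due to Louveaux and Van der Vlerk (1993) that RV also use. Every term is convex on $[M,\infty)$, and the first is strictly convex on $[M,M+2]$. So $Q$ is strictly convex on an interval $[x,x+1]$ with $x\in\alpha+\mathbb Z$. On this interval $Q_\alpha$ is affine, and by (2) it equals $Q$ at both endpoints. It is therefore a chord of $Q$, and lies strictly above $Q$ on $(x,x+1)$. ∎

The theorem covers every density with a strictly decreasing right tail, which is Lemma 3 of RV, and it allows bounded support as well. For instance, every exponential or normal distribution refutes the assertion of Van der Vlerk (2004).

## 6 Discussion and open directions

The equality $Q_\alpha=Q^{**}$ involves two separate questions. The first concerns the distribution. If ω dominates $\omega_\alpha$, then (5) shows that $Q^{**}$ is the greatest convex function lying below $Q$ on $\alpha+\mathbb Z^m$. The second concerns the recourse structure. By Theorems 1 and 2, this function equals $Q_\alpha$ for all such pairs $(\omega,\alpha)$ if and only if the edge vectors of Λ are unimodular.

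Under dominance but without the edge condition, $Q_\alpha$ is still a convex lower bound that is exact on the lattice. Example 2 suggests strengthening it by rounding aggregated dual inequalities. It would be useful to know for which TU models a small family of such inequalities recovers $Q^{**}$.

## References

Baldwin, E. and P. Klemperer (2019). Understanding preferences: "demand types", and the existence of equilibrium with indivisibilities. *Econometrica 87*, 867–932.

Danilov, V.I. and G.A. Koshevoy (2004). Discrete convexity and unimodularity I. *Advances in Mathematics 189*, 301–324.

Danilov, V., G. Koshevoy, and K. Murota (2001). Discrete convexity and equilibria in economies with indivisible goods and money. *Mathematical Social Sciences 41*, 251–273.

Klein Haneveld, W.K., L. Stougie, and M.H. van der Vlerk (2006). Simple integer recourse models: convexity and convex approximations. *Mathematical Programming 108*, 435–473.

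Kong, N., A.J. Schaefer, and S. Ahmed (2013). Totally unimodular stochastic programs. *Mathematical Programming 138*, 1–13.

Kryeziu, A. (2026). Residual centering and error bounds for convex approximation of mixed-integer recourse. arXiv:2608.00245.

Louveaux, F.V. and M.H. van der Vlerk (1993). Stochastic programming with simple integer recourse. *Mathematical Programming 61*, 301–325.

Raghavan, P. and C.D. Thompson (1987). Randomized rounding: a technique for provably good algorithms and algorithmic proofs. *Combinatorica 7*, 365–374.

Romeijnders, W. and M.H. van der Vlerk (2012). Convex hull approximation of TU integer recourse models: Counterexamples, sufficient conditions, and special cases. Manuscript, version of November 20, 2012.

Romeijnders, W., M.H. van der Vlerk, and W.K. Klein Haneveld (2015). Convex approximations for totally unimodular integer recourse models: A uniform error bound. *SIAM Journal on Optimization 25*, 130–158.

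Romeijnders, W., M.H. van der Vlerk, and W.K. Klein Haneveld (2016). Total variation bounds on the expectation of periodic functions with applications to recourse approximations. *Mathematical Programming 157*, 3–46.

Schrijver, A. (1986). *Theory of Linear and Integer Programming.* Chichester: Wiley.

Tran, N.M. and J. Yu (2015). Product-mix auctions and tropical geometry. arXiv:1505.05737.

van Beesten, E.R., W. Romeijnders, and D.P. Morton (2022). Pragmatic distributionally robust optimization for simple integer recourse models. arXiv:2206.13250.

van der Vlerk, M.H. (2004). Convex approximations for complete integer recourse models. *Mathematical Programming 99*, 297–310.
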